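\documentclass[11pt,reqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{{\bf x}}
\newcommand{\U}{{\bf U}}
\newcommand{\V}{{\bf V}}
\newcommand{\D}{\mathcal D}
\newcommand{\Na}{\mathcal N}
\newcommand{\Pk}{\mathcal P_1(\R^d)}
\newcommand{\dk}{{\bf d}_1}
\newcommand{\gn}[1]{\llbracket #1\rrbracket}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{The mean field limit of Nash equilibria with a major player\\
who controls its volatility, for Gevrey data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a game in which $N$ minor players control their drift and a major player controls both its drift and a nondegenerate volatility. The Nash system is then fully nonlinear. Assume that the data, and a solution of the system of master equations on $[0,T]$, are bounded and of Gevrey order less than $2$. We prove that the Nash system is solvable on $[0,T]$ for large $N$, that its solution converges with all its derivatives at the optimal rate $1/N$, and that it has a complete expansion in powers of $1/N$. We also construct the required solution of the master equations when $T$ is small. No monotonicity is assumed, and the Hamiltonians may grow arbitrarily in the gradient and the Hessian. When the volatility is constant, the same conclusions hold for smooth bounded data and a classical solution with bounded derivatives up to order two.
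\end{abstract}

\section*{Introduction}

This paper deals with the large population limit of closed loop Nash equilibria in games with one major player and $N$ minor ones. Its purpose is to establish this limit when the major player chooses the intensity of its own noise.

Mean field games with a major player go back to Huang \cite{H}. Carmona and Zhu \cite{CZ} formulated the corresponding notion of Nash equilibrium, and Lasry and Lions \cite{LL} derived a system of master equations. The closest work to ours is that of Cardaliaguet, Cirant and Porretta \cite{CCP}, who adapted the method of \cite{CDLL}. They assume that all volatilities are constant, that the Hamiltonians and their gradients in $p$ are globally Lipschitz, and that the master equations have a classical solution. Their Theorem 3.1 bounds the distance between this solution and the values of the finite game by $CN^{-1}(1+N^{-1}\sum_i|x_i|)$.

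The master equations with a major player have since been solved in short time \cite{CCP2,MZZ}, and in long time under monotonicity and a large noise \cite{DM}. Lipschitz solutions are studied in \cite{Me}. In \cite{MZZ}, volatility control and the presence of a major player are treated as two separate models. For games without a major player, closed loop equilibria with uncontrolled volatility can be handled by compactness \cite{La,LLF}, while the rates in \cite{BH,JT} for controlled volatility concern open loop equilibria. We know of no convergence result for the Nash system when the volatility of a major player is controlled.

Let us describe the problem. We write $\D_0=(D_{x_0},D^2_{x_0})$. The Hamiltonian $H^0(x_0,\zeta,m)$ of the major player depends on a pair $\zeta=(p,Q)$, where $Q$ is a symmetric matrix. For $\x=(x_0,\dots,x_N)\in\R^{d_0}\times(\R^d)^N$, let $m^N_\x$ be the empirical measure of $x_1,\dots,x_N$, and let $m^{N,i}_\x$ be that of the same points with $x_i$ removed. The Nash system is, with $i=1,\dots,N$,
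\begin{equation}\label{Nash}
\left\{\begin{aligned}
&-\partial_tu^0-\sum_{j\ge1}\Delta_{x_j}u^0+H^0(x_0,\D_0u^0,m^N_\x)
+\sum_{j\ge1}D_pH(x_j,x_0,D_{x_j}u^j,m^{N,j}_\x)\cdot D_{x_j}u^0=0,\\
&-\partial_tu^i-\sum_{j\ge1}\Delta_{x_j}u^i+H(x_i,x_0,D_{x_i}u^i,m^{N,i}_\x)
+D_\zeta H^0(x_0,\D_0u^0,m^N_\x)\cdot\D_0u^i\\
&\hspace{3cm}+\sum_{j\ne0,i}D_pH(x_j,x_0,D_{x_j}u^j,m^{N,j}_\x)\cdot D_{x_j}u^i=0,\\
&u^0(T,\x)=G^0(x_0,m^N_\x),\qquad u^i(T,\x)=G(x_i,x_0,m^{N,i}_\x).
\end{aligned}\right.
\end{equation}
Its formal limit is a system for $U^0(t,x_0,m)$ and $U(t,x,x_0,m)$:
\begin{equation}\label{Master}
\left\{\begin{aligned}
&-\partial_tU^0+H^0(x_0,\D_0U^0,m)-\mathcal T_UU^0=0,\\
&-\partial_tU-\Delta_xU+H(x,x_0,D_xU,m)+D_\zeta H^0(x_0,\D_0U^0,m)\cdot\D_0U-\mathcal T_UU=0,\\
&U^0(T,\cdot)=G^0,\qquad U(T,\cdot)=G,
\end{aligned}\right.
\end{equation}
where
\[
\mathcal T_U\Phi=\int_{\R^d}\Big[{\rm div}_yD_m\Phi(\cdot,m,y)-D_pH\big(y,x_0,D_xU(t,y,x_0,m),m\big)\cdot D_m\Phi(\cdot,m,y)\Big]m(dy).
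\]
The systems of \cite{CCP} correspond to $H^0=-{\rm tr}\,Q+\tilde H^0(x_0,p,m)$.

Our main result is Theorem \ref{main}. Suppose that $H^0$ is elliptic, and that the data and a solution of \eqref{Master} on $[0,T]$ are bounded and of Gevrey order less than $2$. Then \eqref{Nash} has a solution for large $N$. It converges at rate $1/N$ with all its derivatives, so the equilibrium feedbacks converge uniformly, and it can be expanded to any order in $1/N$. Proposition \ref{short} provides the solution of \eqref{Master} when $T$ is small.

In the model of \cite{CCP} no Gevrey condition is needed: smooth bounded data and a classical solution with bounded derivatives suffice. For such data we thus remove the Lipschitz assumption and the moment factor from their theorem, and we extend it to all derivatives and all orders. We do not know whether the Gevrey condition can be dropped when the volatility is controlled. As in \cite{CCP}, the result for large $T$ is conditional on the solvability of \eqref{Master}, and the minor players have constant volatility.

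The new difficulty is due to the size of the major player. Let $w$ be the difference between a solution of \eqref{Nash} and an approximate solution. An error in the control of a minor player enters the other equations with weight $1/N$. In contrast, $D^2_{x_0}w^0$ enters every equation with a coefficient of order one, and the It\^o computation of \cite{CCP,CDLL} controls only first derivatives. Moreover $x_0$ acts on all $N$ drifts at once, so the usual Schauder estimates are not uniform in $N$.

We therefore accept a loss of derivatives. Lemma \ref{frozen} says, roughly, that $D^2_{x_0}$ costs two thirds of a derivative and $D_{x_i}$ one third, uniformly in $N$. Going from $w^0$ to $w^i$ and back then costs one derivative and gains two integrations in time. Gevrey regularity of order less than $2$ compensates for this on any time interval.

Several ideas are borrowed. The use of \eqref{Master} to build approximate solutions of \eqref{Nash} comes from \cite{CDLL,CCP}. Derivative bounds that are uniform in $N$, and the construction of the limit from them by compactness, appear in \cite{CR,JM} for semimonotone games without a major player; see also \cite{Re} for short time estimates. Expansions in $1/N$ for uncontrolled particle systems are proved in \cite{CST}. Gevrey classes serve here as they do for weakly hyperbolic systems \cite{LO}, and time dependent weights are standard in Cauchy--Kovalevskaya arguments \cite{Ni}. The exponents $2/3$ and $1/3$ are those of kinetic equations \cite{Bo}.

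\section{Notation and assumptions}

\paragraph{Functions of $\x$.}
We write $D_j=D_{x_j}$, $\D_j=D_j$ for $j\ge1$, and $\Delta'=\sum_{j\ge1}\Delta_{x_j}$. Let $\partial_k$ be the derivative in the $k$-th scalar coordinate of $\x$. For an ordered tuple $K=(k_1,\dots,k_n)$, let $|K|=n$ and $\partial_K=\partial_{k_1}\cdots\partial_{k_n}$. With $\|\cdot\|$ the supremum norm in $(t,\x)$, we set
\[
|\varphi|_n=\sum_{|K|=n}\|\partial_K\varphi\|,\qquad\text{and}\qquad
[\varphi]_n=\max_{0\le i\le N}|\varphi^i|_n\quad\text{for a family }\varphi=(\varphi^0,\dots,\varphi^N).
\]
For vector valued functions, these norms are summed over the components. A function is \emph{regular} if it is $C^\infty$ in $(t,\x)$ and bounded together with each of its derivatives. A family is \emph{symmetric} if it is invariant under relabelling of the minor players. If $\varphi$ is symmetric and $K$ involves exactly $\sigma$ minor players other than $i$, relabelling produces $(1+o(1))N^\sigma$ equal terms in $|\varphi^i|_{|K|}$. Hence
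\begin{equation}\label{sym}
\|\partial_K\varphi^i\|\le C_{|K|}N^{-\sigma}[\varphi]_{|K|}.
\end{equation}

\paragraph{Functions of a measure.}
The space $\Pk$ carries the Wasserstein distance $\dk$. Let $\Phi(z,m)$ depend on a finite dimensional variable $z$ and on $m\in\Pk$. Its L-derivative is the bounded continuous map $D_m\Phi(z,m,y)$ such that
\[
\Phi(z,\mathcal L(Y_1))-\Phi(z,\mathcal L(Y_0))=\int_0^1\E\big[D_m\Phi(z,\mathcal L(Y_\theta),Y_\theta)\cdot(Y_1-Y_0)\big]d\theta
\]
for all integrable $Y_0,Y_1$, where $Y_\theta=(1-\theta)Y_0+\theta Y_1$. We also use the flat derivative $\delta\Phi/\delta m$ of \cite{CDLL}.

The first derivatives of $\Phi$ are its partial derivatives in $z$ and the $d$ components of $D_m\Phi$, the latter being functions of $(z,y)$ and $m$. Derivatives of order $n$ are obtained by $n$ such operations. We call $\Phi$ \emph{smooth} if its derivatives of every order $n\ge0$ exist and are bounded and Lipschitz. We then denote by $\gn\Phi_n$ the sum of the supremum norms of the derivatives of order $n$, with one term for each sequence of operations. We say that $\Phi$ is \emph{Gevrey of order} $s\ge1$ if
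\[
\gn\Phi_n\le C^{n+1}n!^s\qquad\text{for all }n\ge0 .
\]
If $\Phi$ also depends on $t$, smoothness includes the variable $t$, and $\gn\Phi_n$ takes suprema in $t$ but involves no time derivative.

The following facts are obtained by induction on $n$. Identifying two finite dimensional variables, or integrating one of them against $m$, does not increase $\gn\Phi_n$. If the entries of $z(\x)$ are coordinates of $\x$ and $(\lambda_j)$ is a probability vector, then
\begin{equation}\label{proj}
\Big|\Phi\Big(z(\x),\sum_j\lambda_j\delta_{x_j}\Big)\Big|_n\le\gn\Phi_n .
\end{equation}

\paragraph{Products and compositions.}
Let $|\Phi|_{p,q}$ be the sum of the supremum norms of the derivatives of $\Phi(\x,\zeta)$ of order $p$ in $\x$ and $q$ in $\zeta$, where $\zeta$ ranges over a given ball. The formulas of Leibniz and Fa\`a di Bruno give $|\varphi\psi|_n\le\sum_p\binom np|\varphi|_p|\psi|_{n-p}$ and, for $\psi$ with values in that ball,
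\begin{equation}\label{faa}
|\Phi(\cdot,\psi)|_n\le\sum_{p,q\ge0}\ \sum_{\substack{k_1,\dots,k_q\ge1\\ p+k_1+\dots+k_q=n}}\frac{n!}{p!\,q!\,k_1!\cdots k_q!}\,|\Phi|_{p,q}\,|\psi|_{k_1}\cdots|\psi|_{k_q}.
\end{equation}
These inequalities, and therefore the next lemma, also hold for $\gn\cdot_n$, because $D_m$ is a derivation. For $1\le p\le n/2$ we have $\binom np\ge n2^{p-1}/p$. Thus, for $s>1$ and $a\ge0$,
\begin{equation}\label{binom}
\sum_{1\le p\le n/2}(p+1)^a\binom np^{1-s}\le C_{a,s}\,n^{1-s}.
\end{equation}

\begin{Lemma}\label{calc}
Let $1\le s_0<s$, $a\ge0$, $\vartheta\ge1$, and $\|\varphi\|_*=\sup_n|\varphi|_n/((n+1)^an!^s\vartheta^n)$. Then $\|\varphi\psi\|_*\le C_{a,s}\|\varphi\|_*\|\psi\|_*$. If $|\Phi|_{p,q}\le M^{p+q+1}(p!q!)^{s_0}$ and $\|\psi\|_*\le M$, then $\|\Phi(\cdot,\psi)\|_*\le C(M,a,s_0,s)$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{binom}. By \eqref{binom} with exponent $a+s-1$, the sequence $y_j=(j+1)!^{s-1}(j+2)^a$ satisfies $y*y\le Cy$. Hence, for $1\le q\le l$,
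\[
\sum_{k_1+\dots+k_q=l}y_{k_1-1}\cdots y_{k_q-1}\le C^qy_{l-q}\le C^q(l+1)^a(l!/q!)^{s-1}.
\]
With $l=n-p$, the right-hand side of \eqref{faa} is therefore at most
\[
\sum_p\binom np M^{p+1}p!^{s_0}\,(l+1)^al!^s\vartheta^l\sum_{q\ge0}(CM^2)^qq!^{s_0-s}.
\]
The last series converges and $M^pp!^{s_0}\le Cp!^s$. We conclude as for products.
\end{proof}

\paragraph{Assumptions.}
The data $H^0,H,G^0,G$ have flat derivatives of all orders. The data and these flat derivatives are smooth in all their variables, in the above sense, when $\zeta$ or $p$ is restricted to any ball. On each such ball there is $\kappa>0$ with
\[
-D_QH^0\ge\kappa I .
\]
Nothing is required as $|\zeta|$ or $|p|$ tends to infinity. In addition we are in one of two cases.
\begin{itemize}
\item[(A)] \emph{Constant volatility}: $H^0=-{\rm tr}\,Q+\tilde H^0(x_0,p,m)$.
\item[(B)] \emph{Controlled volatility}: $H^0$ is general, and there is $s_*<2$ such that the data and each of their flat derivatives are Gevrey of order $s_*$ on each of these balls.
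\end{itemize}
By Lemma \ref{calc}, the functions $f(z,\int g(z,y)m(dy))$ have the regularity asked in (B) when the derivatives of order $n$ of $f$ and $g$ are bounded by $C^{n+1}n!^s$ with $s<2$.

In case (A), \emph{admissible} means smooth. In case (B), $\Phi$ is admissible if it is smooth and each $\partial_t^\gamma\Phi$, $\gamma\ge0$, is Gevrey of some order less than $2$. Likewise, for a sequence of families, $\varphi^N=O(\delta_N)$ means that for every $\gamma\ge0$
\begin{equation}\label{bigO}
[\partial_t^\gamma\varphi^N]_n\le C_{\gamma,n}\,\delta_N\qquad\text{for all }n\text{ and }N,
\end{equation}
where in case (B) we require $C_{\gamma,n}=C_\gamma^{n+1}n!^{s_\gamma}$ with $s_\gamma<2$. Admissibility and the property of being $O(1)$ are preserved by differentiation, by products and by composition with the data.

In case (A), a \emph{classical solution with bounded derivatives} of \eqref{Master} is a solution, defined for $m\in\mathcal P_2(\R^d)$, which is bounded and continuous together with its time derivative and its derivatives of order at most two in $(x,x_0,m)$, including $D_yD_m$.

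Finally, for a pair $\U=(U^0,U)$, the family $\pi^N\U$ has components $U^0(t,x_0,m^N_\x)$ and $U(t,x_i,x_0,m^N_\x)$, $1\le i\le N$.

\section{Interpretation of the model}

Let $B^0,\dots,B^N$ be independent Brownian motions, and consider the dynamics
\[
dX^0_t=f(X^0_t,\alpha^0_t,m^N_{{\bf X}_t})dt+\sqrt2\,\sigma(X^0_t,\alpha^0_t,m^N_{{\bf X}_t})dB^0_t,\qquad dX^i_t=\alpha^i_tdt+\sqrt2\,dB^i_t .
\]
The running costs are $L^0(X^0_t,\alpha^0_t,m^N_{{\bf X}_t})$ and $L(X^i_t,X^0_t,\alpha^i_t,m^{N,i}_{{\bf X}_t})$, and the terminal costs are those in \eqref{Nash}. We allow closed loop strategies for which the dynamics have a weak solution with bounded coefficients and bounded running costs. The Hamiltonians are
\[
H^0=\sup_{\alpha}\big\{-f\cdot p-{\rm tr}(\sigma\sigma^TQ)-L^0\big\},\qquad H=\sup_\alpha\{-\alpha\cdot p-L\}.
\]
In this section we assume that the suprema are attained at Borel maps $\hat\alpha^0(x_0,\zeta,m)$ and $\hat\alpha(x,x_0,p,m)$.

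\begin{Proposition}[Verification]
If $u$ is a regular solution of \eqref{Nash}, the feedbacks $\hat\alpha^0(x_0,\D_0u^0,m^N_\x)$ and $\hat\alpha(x_i,x_0,D_iu^i,m^{N,i}_\x)$ form a Nash equilibrium with values $u^0,\dots,u^N$.
\end{Proposition}

\begin{proof}
Each Hamiltonian is differentiable, and is touched from below by the affine function associated with a maximizer. Hence $(f,\sigma\sigma^T)=-D_\zeta H^0$ at $\hat\alpha^0$, and $\hat\alpha=-D_pH$. The feedbacks therefore define a uniformly elliptic generator with regular coefficients, and bounded running costs. Suppose that only player $i\ge0$ deviates. By It\^o's formula and \eqref{Nash}, the sum of $u^i(t,{\bf X}_t)$ and of the cost accumulated by this player is a submartingale. It is a martingale if the player does not deviate.
\end{proof}

For example, take $d_0=1$, $\alpha=(\alpha_1,\alpha_2)\in\R\times[0,1]$, $f=\alpha_1$, $\sigma^2=1+\alpha_2$ and
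\[
L^0=\tfrac12\alpha_1^2+\alpha_2\log\alpha_2+(1-\alpha_2)\log(1-\alpha_2)+\ell^0(x_0,m).
\]
Then $H^0=\frac12p^2-Q+\log(1+e^{-Q})-\ell^0$, which meets the requirements of (B) if $\ell^0$ does. The rest of the paper does not use the convexity of the Hamiltonians.

\section{The mean field limit}

\begin{Theorem}\label{main}
Let $T>0$. Assume either that {\rm (A)} holds and \eqref{Master} has a classical solution $\U$ with bounded derivatives on $[0,T]$, or that {\rm (B)} holds and \eqref{Master} has an admissible solution $\U$ on $[0,T]$.

Then there is $N_0$ such that, for $N\ge N_0$, the Nash system \eqref{Nash} has a unique regular solution $u^N$ on $[0,T]$. For every $n\ge0$ there is $C_n$, independent of $N$, such that
\begin{equation}\label{rate}
[u^N-\pi^N\U]_n\le C_nN^{-1}.
\end{equation}
Moreover there are admissible pairs $\U_0=\U,\U_1,\U_2,\dots$, independent of $N$, such that
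\begin{equation}\label{expansion}
u^N-\sum_{l=0}^JN^{-l}\pi^N\U_l=O(N^{-J-1})\qquad\text{for every }J\ge0 .
\end{equation}
\end{Theorem}

\begin{Proposition}\label{short}
Under {\rm (B)} there is $T_0>0$, depending only on the data, such that \eqref{Master} has a unique admissible solution when $T\le T_0$.
\end{Proposition}

Let us comment on these statements. By \eqref{rate} and \eqref{sym}, for distinct $i,j\ge1$ and uniformly in $(t,\x)$,
\begin{gather*}
|\D_0u^{N,0}-\D_0U^0(t,x_0,m^N_\x)|+|D_iu^{N,i}-D_xU(t,x_i,x_0,m^N_\x)|\le CN^{-1},\\
|D_ju^{N,i}-N^{-1}D_mU(t,x_i,x_0,m^N_\x,x_j)|\le CN^{-2}.
\end{gather*}
In particular the equilibrium drifts and diffusion matrix converge uniformly at rate $1/N$.

In \cite{CCP}, $U$ is evaluated at $m^{N,i}_\x$ and $\delta U/\delta m$ is bounded by convention, so the change of measure costs at most $C/N$. Case (A) with $n=0$ thus gives their estimate without the moment factor.

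The rate cannot be improved. Take $d=1$, $H=p^2/2$, $G=0$, $G^0=(\int\cos y\,m(dy))^2$, and any $H^0$ which vanishes at $\zeta=0$. Then $u^{N,i}=0$ for $i\ge1$, and $u^{N,0}$ solves the heat equation, whence
\[
u^{N,0}(t,\x)=U^0(t,m^N_\x)+\frac1N\int{\rm Var}\big(\cos(y+\sqrt2B^1_{T-t})\big)\,m^N_\x(dy).
\]

\begin{proof}[Proof of Theorem \ref{main} and Proposition \ref{short}]
Set $h^0(\x,\zeta)=H^0(x_0,\zeta,m^N_\x)$ and, for $j\ge1$, $h^j(\x,\zeta)=H(x_j,x_0,\zeta,m^{N,j}_\x)$. Let $g$ be the family of terminal data. The Nash system reads $\Na(u)=0$, $u(T)=g$, where $\Na(u)=-\partial_tu+F(u)$ and
\[
F^i(u)=-\Delta'u^i+h^i(\x,\D_iu^i)+\sum_{j\ne i}D_\zeta h^j(\x,\D_ju^j)\cdot\D_ju^i,\qquad 0\le i\le N.
\]
Here and below $j$ ranges over $\{0,\dots,N\}$ unless stated otherwise. Given two families $u,v$, let $w=u-v$, $\zeta^j_\theta=\D_j(v^j+\theta w^j)$ and
\begin{equation}\label{coef}
b^j=-D_\zeta h^j(\x,\D_ju^j),\qquad S^j=\int_0^1D^2_\zeta h^j(\x,\zeta^j_\theta)d\theta,\qquad c^{ij}=S^j\D_jv^i .
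\end{equation}
Then
\begin{equation}\label{diff}
F^i(u)-F^i(v)=-\Delta'w^i+\Big(\int_0^1D_\zeta h^i(\x,\zeta^i_\theta)d\theta\Big)\cdot\D_iw^i-\sum_{j\ne i}b^j\cdot\D_jw^i+\sum_{j\ne i}c^{ij}\cdot\D_jw^j .
\end{equation}

We need five lemmas, which are proved in Sections \ref{sec.stab} and \ref{sec.cc}. The second is the main one.

\begin{Lemma}\label{local}
Fix $N$. For a regular terminal datum at time $\tau$, the system $\Na(u)=0$ has a regular solution on $[\tau-\eta,\tau]$, where $\eta>0$ depends only on $N$, $H^0$, $H$ and a bound on the $C^5$ norm of the datum. Regular solutions are unique. If the data are Gevrey of order $s_0$, a regular solution of \eqref{Nash} on $[\tau,T]$ satisfies $[u]_n\le C_u^{n+1}n!^{s_0}$ for some $C_u$.
\end{Lemma}

\begin{Lemma}\label{stabB}
Assume {\rm (B)}. Let $s_*\le s_0<s<2$ with $s\ge4/3$, and let $M\ge\max(1,T)$. There are $\delta_0,C>0$, depending only on $s_0,s,M$ and the data, with the following property. Let $N\ge2$, $0<\delta\le\delta_0$, and let $v$ be a regular family on $[0,T]$ such that, for all $n$,
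\[
[v]_n\le M^{n+1}n!^{s_0},\qquad[\Na(v)]_n+[v(T)-g]_n\le\delta M^nn!^{s_0}.
\]
Then \eqref{Nash} has a regular solution $u$ on $[0,T]$, and $[u-v]_n\le\delta\,C^{n+1}n!^s$ for all $n$.
\end{Lemma}

\begin{Lemma}\label{stabA}
Assume {\rm (A)}, and let $u$ be a regular solution of \eqref{Nash} on $[\tau,T]$. The constants below depend only on $n$, $M$, $T$ and the data.

{\rm (i)} If $v$ is regular and $[u]_k,[v]_k\le M$ for $k\le n+1$, then
\[
[u-v]_n\le C\sum_{k\le n}\big([\Na(v)]_k+[v(T)-g]_k\big).
\]
For $n=0$ it is enough that $v$ be of class $C^{1,2}$.

{\rm (ii)} If $[u]_k\le M$ for $k\le2$, then $[u]_n\le C_n$ for every $n$.
\end{Lemma}

We call a sequence $\varphi^N$ \emph{expandable} if there are admissible pairs ${\bf\Phi}_l$ such that $\varphi^N-\sum_{l\le J}N^{-l}\pi^N{\bf\Phi}_l=O(N^{-J-1})$ for all $J$.

\begin{Lemma}\label{consist}
If $v^N=\sum_{l\le J}N^{-l}\pi^N\U_l$ with admissible $\U_l$, then $\Na(v^N)$ and $v^N(T)-g$ are expandable. Their coefficients of order $0$ are, respectively, the left-hand sides of the two equations in \eqref{Master} evaluated at $\U_0$, and $\U_0(T)-(G^0,G)$.
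\end{Lemma}

We call $\varphi^N$ \emph{negligible} if, for all $\gamma$, $n$ and $\rho$, the quantity $[\partial^\gamma_t\varphi^N]_n$ tends to $0$ when the suprema are restricted to $\max_j|x_j|\le\rho$.

\begin{Lemma}\label{compact}
If $z^N$ is symmetric and $z^N=O(1)$, there is an admissible pair $\V$ such that $z^N-\pi^N\V$ is negligible along a subsequence.
\end{Lemma}

\emph{Step 1: uniform bounds imply the expansion.} Suppose that, for large $N$, \eqref{Nash} has a regular solution $u^N$ on $[\tau,T]$ which satisfies \eqref{bigO} with $\gamma=0$ and $\delta_N=1$. In case (B) we take $\tau=0$. We claim that \eqref{expansion} holds on $[\tau,T]$ for some admissible pairs, and that $\U_0$ solves \eqref{Master}.

Time derivatives can be recovered from the equation. Indeed, let $v=O(1)$ and $\Na(v)=O(\delta_N)$ with $\delta_N\le1$, and suppose that $w=u^N-v$ satisfies \eqref{bigO} for $\gamma=0$. Since $\partial_tw=F(u^N)-F(v)+\Na(v)$, formula \eqref{diff} and induction on $\gamma$ give $w=O(\delta_N)$. With $v=0$, this shows that $u^N=O(1)$.

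Suppose now that $\U_0,\dots,\U_{J-1}$ have been found such that $v_J=\sum_{l<J}N^{-l}\pi^N\U_l$ satisfies $u^N-v_J=O(N^{-J})$. This is true for $J=0$. By uniqueness $u^N$ is symmetric. We apply Lemma \ref{compact} to $N^J(u^N-v_J)$ and call $\U_J$ the resulting pair. Then $N^J(u^N-v_{J+1})$ is negligible along a subsequence. By \eqref{diff}, along this subsequence
\[
N^J\Na(v_{J+1})\to0\quad\text{and}\quad N^J(v_{J+1}(T)-g)\to0\qquad\text{uniformly for }\max_j|x_j|\le\rho,
\]
for every $\rho$.

By Lemma \ref{consist}, $\Na(v_{J+1})$ and $v_{J+1}(T)-g$ are expandable. Suppose that the first nonzero coefficient ${\bf\Phi}_l$ of one of them has index $l\le J$. Then $\pi^N{\bf\Phi}_l\to0$ in the above sense. So ${\bf\Phi}_l$ vanishes at compactly supported measures, hence everywhere, which is a contradiction. Both sequences are therefore $O(N^{-J-1})$, with no extraction. For $J=0$ this means that $\U_0$ solves \eqref{Master}.

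Lemma \ref{stabA}(i) in case (A), or Lemma \ref{stabB} and uniqueness in case (B), now give $u^N-v_{J+1}=O(N^{-J-1})$. The claim follows by induction.

\emph{Step 2: case {\rm (B)}.} By \eqref{proj} and Lemma \ref{consist}, $v=\pi^N\U$ satisfies the assumptions of Lemma \ref{stabB} for large $N$, with some $s_0<2$ and $\delta=C/N$. This gives the solution $u^N$ and a Gevrey bound of size $1/N$ on $u^N-\pi^N\U$. Step 1 applies, and necessarily $\U_0=\U$.

For Proposition \ref{short}, let $T\le1$ and $v=g-(T-t)F(g)$. Then $v(T)=g$ and $\Na(v)=F(v)-F(g)$. By \eqref{diff} and Lemma \ref{calc}, the bounds required in Lemma \ref{stabB} hold with $\delta=CT$, where $C$, $M$ and $s_0<2$ do not depend on $N$ or $T$. If $CT\le\delta_0$, we obtain solutions $u^N$ with uniform Gevrey bounds, and Step 1 yields an admissible solution of \eqref{Master}. It is unique by \eqref{rate}.

\emph{Step 3: case {\rm (A)}.} Let $v=\pi^N\U$. As in \eqref{proj}, $[v]_k\le M$ for $k\le2$ and some $M$. For $j\ne0,i$, the chain rule gives
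\[
D_jv^i=N^{-1}D_mU(\cdot,x_j),\qquad|\Delta_{x_j}v^i-N^{-1}{\rm div}_yD_mU(\cdot,x_j)|\le CN^{-2},
\]
with $U^0$ in place of $U$ if $i=0$. For $i\ge1$, $D_iv^i$ and $\Delta_{x_i}v^i$ differ from $D_xU$ and $\Delta_xU$ by at most $C/N$. Replacing $m^{N,j}_\x$ by $m^N_\x$ in the data also costs at most $C/N$, because their flat derivatives are bounded. So, as in \cite{CCP},
\begin{equation}\label{res0}
[\Na(v)]_0+[v(T)-g]_0\le C/N .
\end{equation}

Call $\tau$ \emph{good} if, for all large $N$, a regular solution $u^N$ exists on $[\tau,T]$ with $\max_{k\le2}[u^N]_k\le M+1$. The time $T$ is good, by Lemma \ref{consist} applied to $(G^0,G)$.

Let $\tau$ be good, and continue $u^N$ backward by Lemma \ref{local}. As long as $\max_{k\le2}[u^N]_k\le M+2$, Lemma \ref{stabA}(ii) bounds every $[u^N]_n$. The equation then gives $[\partial_tu^N]_k\le C_1$ for $k\le2$, with $C_1$ independent of $N$ and $\tau$. Hence $u^N$ extends with these bounds to $[\tau',T]$, where $\tau'=\max(\tau-1/(2C_1),0)$.

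Step 1 provides an expansion on $[\tau',T]$. By \eqref{res0} and Lemma \ref{stabA}(i), $[u^N-\pi^N\U]_0\le C/N$ there, so $\U_0=\U$. Thus $[u^N-v]_k\le C/N$ for $k\le2$, and $\tau'$ is good. After finitely many steps we reach $\tau'=0$, which completes the proof.
\end{proof}

\section{The stability estimates}\label{sec.stab}

\begin{proof}[Proof of Lemma \ref{local}]
Constants may depend on $N$ in this proof. Fix $\alpha\in(0,1)$, and let $\mathcal C^\alpha$ and $\mathcal C^{2+\alpha}$ be the parabolic H\"older spaces on a strip. We use the following result \cite[Theorem IV.5.1]{LSU}. For a scalar uniformly parabolic operator with coefficients in $\mathcal C^\alpha$, the Cauchy problem with source in $\mathcal C^\alpha$ and datum in $C^{2+\alpha}$ has a unique solution in $\mathcal C^{2+\alpha}$, and the solution operator is bounded.

In \eqref{diff}, and in the linearization of $\Na$, the diagonal terms are uniformly parabolic. The only second order coupling is the term $D_0^2w^0$ in the equations $i\ge1$. We may thus solve first for $w^0$ and then for the other components, the first order couplings being a small perturbation on short time intervals. So the quoted result holds for these linear systems. This gives uniqueness.

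Let $g_\tau$ be the terminal datum and $v=g_\tau-(\tau-t)F(g_\tau)$. On $[\tau-\eta,\tau]$, the $\mathcal C^\alpha$ norm of $\Na(v)$ is at most $C\eta^{1-\alpha/2}$. The linearization at $v$, with zero terminal condition, has an inverse which is bounded uniformly for $\eta\le1$. For small $\eta$, the inverse function theorem gives a solution in $\mathcal C^{2+\alpha}$. It is regular, by the linear estimate applied to successive difference quotients.

For the last claim, write the system as $\partial_tu=\Phi(\x,Du,D^2u)$, and let $y_n$ be the sum of the $\mathcal C^{2+\alpha}$ norms of the $\partial_Ku^i$ with $|K|=n$. For $n\ge1$, $\partial_Ku$ solves the linearized system. Its source consists of the terms of Fa\`a di Bruno's formula with $(p,q)\ne(0,1)$, in the notation of \eqref{faa}. Now $\mathcal C^\alpha$ is an algebra and $p!\,q!\,k_1!\cdots k_q!\le n!$. Hence the formal series $Y(z)=\sum_{n\ge1}y_nz^n/n!^{s_0}$ is dominated, coefficient by coefficient, by
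\[
\Psi(z,Y)=C\sum_{(p,q)\ne(0,0),(0,1)}(Cz)^p(CY)^q ,
\]
where the terms with $q=0$ also account for the terminal datum. By induction on $n$, $Y$ is dominated by the solution of $\bar Y=\Psi(z,\bar Y)$, $\bar Y(0)=0$. This solution is analytic near $0$ by the implicit function theorem.
\end{proof}

For the rest of this section, $u$ solves \eqref{Nash}, $w=u-v$ and $r=\Na(v)$. With the notation \eqref{coef}, set
\[
P=-\partial_t-\Delta'-\sum_{j=0}^Nb^j\cdot\D_j,\qquad
e^i_k=\int_0^1(\partial_kD_\zeta h^i)(\x,\zeta^i_\theta)d\theta+S^i\D_i\partial_kv^i .
\]
We regard $e^i=(e^i_k)_k$ as a vector valued function. If the $\zeta^i_\theta$ stay in a fixed ball, \eqref{diff} gives
\begin{equation}\label{eq0}
\Big|Pw^i+r^i+\sum_{j\ne i}c^{ij}\cdot\D_jw^j\Big|\le C|\D_iw^i|^2 .
\end{equation}
We also have
\[
\partial_k\big(h^i(\x,\D_iu^i)-h^i(\x,\D_iv^i)\big)=-b^i\cdot\D_i\partial_kw^i+e^i_k\cdot\D_iw^i .
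\]
Write $[\partial_K,b]\cdot\varphi=\partial_K(b\cdot\varphi)-b\cdot\partial_K\varphi$. For $K=(k,K')$ we obtain
\begin{equation}\label{eqK}
\begin{aligned}
P\partial_Kw^i={}&-\partial_Kr^i+\sum_{j\ne i}[\partial_K,b^j]\cdot\D_jw^i+[\partial_{K'},b^i]\cdot\D_i\partial_kw^i\\
&-\partial_{K'}(e^i_k\cdot\D_iw^i)-\sum_{j\ne i}\partial_K(c^{ij}\cdot\D_jw^j).
\end{aligned}
\end{equation}
The next lemma measures the regularization by $P$ that survives as $N\to\infty$.

\begin{Lemma}\label{frozen}
Let the $b^j$ be regular on $[t,T]$, with $|b^j|_0+|b^j|_1\le M$ for every $j$. Assume that the matrix component of $b^0$ is at least $\kappa I$. There are $C$ and $\ell_0\in(0,1/2)$, depending only on $M,\kappa,d,d_0$, such that for every regular $\varphi$, every $k$ and every $\ell\in(0,\ell_0]$,
\begin{multline*}
\ell^2\|D_0^2\varphi\|+\ell\|\partial_k\varphi\|\\
\le C\Big(\|\varphi\|+\ell^3|\varphi|_1+\ell^2|\log\ell|\,\|P\varphi\|+\ell^7\|PD_0\varphi\|+|\varphi(T)|_1+|\varphi(T)|_2\Big).
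\end{multline*}
\end{Lemma}

\begin{proof}
Fix $(\bar t,\bar\x)$, and let $t_1=\min(\bar t+\ell^2,T)$ and $\bar b^j(t')=b^j(t',\bar\x)$. Let $Y$ be the Gaussian process with generator $\Delta'+\sum_j\bar b^j\cdot\D_j$ and $Y_{\bar t}=0$. Set $f=P\varphi$ and $f_1=\sum_j(b^j-\bar b^j)\cdot\D_j\varphi$. Then
\begin{equation}\label{duh}
\varphi(\bar t,\x)=\E\,\varphi(t_1,\x+Y_{t_1})+\int_{\bar t}^{t_1}\E\,(f+f_1)(t',\x+Y_{t'})\,dt' .
\end{equation}
Put $\epsilon=t'-\bar t$. The $N+1$ blocks of $Y_{t'}$ are independent, and each has covariance comparable to $\epsilon I$. Differentiating the density of one block gives
\[
|\partial_k\E\psi(\x+Y_{t'})|\le C\epsilon^{-1/2}\|\psi(\x+Y_{t'})\|_{L^2},\qquad
|D_0^2\E\psi(\x+Y_{t'})|\le C\epsilon^{-1}\|\psi(\x+Y_{t'})\|_{L^2}.
\]
Every scalar coordinate of $Y_{t'}$ has $L^2$ norm at most $C\sqrt\epsilon$, and
\[
|b^j(t',\bar\x+Y_{t'})-\bar b^j(t')|\le\sum_k\|\partial_kb^j\|\,|Y^k_{t'}| .
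\]
By Minkowski's inequality,
\[
\|f_1(t',\bar\x+Y_{t'})\|_{L^2}\le C\sqrt\epsilon\,\Gamma,\qquad\text{where }\Gamma=\|D_0^2\varphi\|+|\varphi|_1 .
\]

We now differentiate \eqref{duh} at $\x=\bar\x$. In the first term, the derivatives fall on the density if $t_1<T$, and on $\varphi(T)$ otherwise. With $\Gamma_T=|\varphi(T)|_1+|\varphi(T)|_2$, we find
\begin{align*}
|\partial_k\varphi(\bar t,\bar\x)|&\le C\big(\ell^{-1}\|\varphi\|+\Gamma_T+\ell^2\Gamma+\ell\|f\|\big),\\
|D_0^2\varphi(\bar t,\bar\x)|&\le C\Big(\ell^{-2}\|\varphi\|+\Gamma_T+\ell\,\Gamma+\int_0^{\ell^2}\min\big(\epsilon^{-1}\|f\|,\epsilon^{-1/2}\|D_0f\|\big)d\epsilon\Big).
\end{align*}
Splitting the integral at $\epsilon=\ell^{10}$ bounds it by $C(|\log\ell|\,\|f\|+\ell^5\|D_0f\|)$. Moreover $\|D_0f\|\le\|PD_0\varphi\|+C\Gamma$. It remains to take the supremum over $(\bar t,\bar\x)$ and to absorb $C\ell\|D_0^2\varphi\|$ for small $\ell$.
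\end{proof}

\begin{proof}[Proof of Lemma \ref{stabB}]
\emph{Step 1: the weights.} Let $\lambda\ge1$ and an integer $R\ge2$ be parameters to be chosen. Constants $C$ do not depend on $\lambda$ or $R$, constants $C'$ may, and neither depends on $N$ or $n$. For $n\ge0$ we write $\nu=n+R$ and
\[
\mu_n(t)=\nu!^s\,e^{\lambda\nu(T-t)},\qquad\omega^0_n=\nu^{-1/3}\mu_n,\qquad\omega^i_n=\mu_n\quad(i\ge1).
\]
Let $u$ be a regular solution on some $[\tau,T]$. Whenever a norm is compared with a weight at time $t$, its suprema are taken over $[t,T]$. Define
\[
\Lambda_0=\sup\frac{|w^i|_n}{\omega^i_n(t)},\qquad
\Lambda=\sup\frac{|w^i|_n+\nu^{-2/3}|D_iw^i|_n+\nu^{-4/3}|\D_0w^i|_n}{\omega^i_n(t)},
\]
the suprema being over $n\ge0$, $0\le i\le N$ and $t\in[\tau,T]$. By Lemma \ref{local} and since $s>s_0$, these ratios tend to $0$ uniformly as $n\to\infty$. So $\Lambda$ is finite and continuous in $\tau$. Note that
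\begin{equation}\label{own}
|\D_jw^j|_n\le\Lambda\nu^{a_j}\mu_n,\qquad\text{with }a_0=1\text{ and }a_j=2/3\text{ for }j\ge1 .
\end{equation}
We assume for now that $\Lambda\le\varepsilon$, where $\varepsilon=\varepsilon(\lambda,R)\le1$ is small enough to ensure $|\D_jw^j|_0+|\D_jw^j|_1\le1$. Then the $\zeta^j_\theta$ stay in a fixed ball, and Lemma \ref{frozen} applies with constants independent of $\lambda$ and $R$.

\emph{Step 2: the coefficients.} We split each of $b^j,e^j,c^{ij}$ into its value for $w=0$, marked by a bar, and a remainder, marked by a tilde. By \eqref{proj} and Lemma \ref{calc}, used with an order between $s_0$ and $s$,
\begin{equation}\label{bar}
|\bar b^j|_p+|\bar e^j|_p+\sum_{j'\ne i}|\bar c^{ij'}|_p\le C2^{-p}p!^s .
\end{equation}
For the sum we used $\sum_{j}|\D_{j}v^i|_p\le|v^i|_{p+1}+|v^i|_{p+2}$.

By Taylor's formula, each remainder is an integral of products of the same kind with an extra factor $\D_jw^j$. Up to constants $C'$, the weight $(p+R)^a\mu_p$ equals $(p+1)^{a+sR}p!^s\vartheta^p$ with $\vartheta=e^{\lambda(T-t)}$. So Lemma \ref{calc} and \eqref{own} give
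\begin{equation}\label{tilde}
\begin{gathered}
|\tilde b^j|_p+|\tilde e^j|_p\le C'\Lambda(p+R)^{a_j}\mu_p,\\
|\tilde c^{i0}|_p\le C'\Lambda(p+R)\mu_p,\qquad\sum_{j\ne0,i}|\tilde c^{ij}|_p\le C'\Lambda(p+R)^{2/3}\mu_p .
\end{gathered}
\end{equation}

\emph{Step 3: the sources.} We claim that
\begin{equation}\label{source}
\sum_{|K|=n}\|P\partial_Kw^i\|\le\big(C'\delta+(C+C'\Lambda)\Lambda\,\nu\big)\,\omega^i_n .
\end{equation}
We use two sets of inequalities. First, for $1\le p\le n$,
\begin{equation}\label{I1}
\binom np p!^s\mu_{n-p}\le\nu^{1-s}\mu_n,\qquad\binom np p!^s\omega^i_{n-p+1}\le p^2\nu\,\omega^i_n .
\end{equation}
The first bound follows from $\binom np\le\binom\nu p$ and $\binom\nu p\ge\nu$. The second follows from $\binom np\le\frac\nu p\binom\nu{p-1}$ and, for $i=0$, from $p(\nu-p+1)\ge\nu$. Next, for $a,a'\in[0,2]$ and $p_0,q_0\in\{0,1\}$,
\begin{equation}\label{I2}
\sum_{p=p_0}^{n-q_0}\binom np(p+R)^a\mu_p\,(n-p+R)^{a'}\mu_{n-p}\le C'\big(\nu^{a'+p_0(1-s)}+\nu^{a+q_0(1-s)}\big)\mu_n .
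\end{equation}
Indeed, a term with $p\le n/2$ is at most $C'(p+1)^{a+sR}\binom np^{1-s}\nu^{a'}\mu_n$, and \eqref{binom} applies. The terms with $p>n/2$ are symmetric.

We expand \eqref{eqK} by Leibniz' rule and sum over $K$. The residual contributes at most $C'\delta\omega^i_n$. Barred coefficients are handled by \eqref{bar} and \eqref{I1}, and remainders by \eqref{tilde} and \eqref{I2}. Each group of terms is then bounded by $(C+C'\Lambda)\Lambda\nu^\beta\mu_n$, with the following exponent $\beta$.
\begin{itemize}
\item The commutators with $j\ne0,i$ contribute at most $\sum_{p\ge1}\binom np\max_{j\ge1}|b^j|_p\,|w^i|_{n-p+1}$. In \eqref{I2} we take $p_0=1$, $q_0=0$, $a=2/3$, and $a'=s-1/3$ if $i=0$ or $a'=s$ if $i\ge1$. This gives $\beta=2/3$ for $i=0$ and $\beta=1$ for $i\ge1$.
\item The commutator with $j=0$ occurs only for $i\ge1$, and contributes at most $\sum_{p\ge1}\binom np|b^0|_p|\D_0w^i|_{n-p}$. Here $p_0=1$, $q_0=0$, $a=1$, $a'=4/3$. Thus $\beta=\max(7/3-s,1)=1$.
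\item The commutator with $b^i$ contributes at most $\sum_{p=1}^{n-1}\binom np|b^i|_p|\D_iw^i|_{n-p}$. Here $p_0=q_0=1$ and $a=a'=a_i$. Thus $\beta=a_i+1-s\le2/3$.
\item The term with $e^i$ is a full Leibniz sum of order $n-1$. Since $\mu_{n-1}\le\nu^{-s}\mu_n$, it has $\beta=a_i-s\le0$.
\item The last term is a full Leibniz sum of order $n$, and has $\beta=\max_{j\ne i}a_j$. This is $2/3$ for $i=0$ and $1$ for $i\ge1$.
\end{itemize}
In every case $\nu^\beta\mu_n\le\nu\,\omega^i_n$. For $n=0$ we use \eqref{eq0} instead, whose quadratic term is at most $C'\Lambda^2\omega^i_0$. This proves \eqref{source}. We reduce $\varepsilon$ so that $C'\Lambda\le1$ there.

\emph{Step 4: conclusion.} We apply the maximum principle to each $\partial_Kw^i$ and sum over $K$. Since $\int_t^T\nu\,\omega^i_n(t')dt'\le\omega^i_n(t)/\lambda$, we obtain from \eqref{source}
\begin{equation}\label{L0}
\Lambda_0\le C'\delta+C\lambda^{-1}\Lambda .
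\end{equation}
Next, for $R^{-2/3}\le\ell_0$, we apply Lemma \ref{frozen} to $\partial_Kw^i$ with $\ell=\nu^{-2/3}$ and sum over $|K|=n$. We use \eqref{source} at the orders $n$ and $n+1$, together with $\omega^i_{n+1}\le Ce^{\lambda M}\nu^s\omega^i_n$. The terminal terms are at most $C'\delta\omega^i_n$, because $s>s_0$. Hence
\begin{equation}\label{L1}
\Lambda\le C\Lambda_0+C'\delta+C\Lambda\sup_{\nu\ge R}\Big(e^{\lambda M}\nu^{s-2}+\nu^{-1/3}\log\nu+e^{\lambda M}\nu^{s-11/3}\Big).
\end{equation}
We first fix $\lambda$ so large that \eqref{L0} gives $C\Lambda_0\le C'\delta+\Lambda/4$. Since $s<2$, we can then fix $R$ so large that the last term of \eqref{L1} is at most $\Lambda/4$. These choices determine $\varepsilon$. We have shown that
\[
\Lambda\le\varepsilon\quad\Longrightarrow\quad\Lambda\le C'\delta .
\]
For $\tau=T$, the bound $\Lambda\le C'\delta$ holds by assumption. Choose $\delta_0$ with $C'\delta_0\le\varepsilon/2$. By continuity, $\Lambda\le C'\delta$ on every interval of existence $[\tau,T]\subset[0,T]$. This bounds the $C^5$ norm of $u(\tau)$, so Lemma \ref{local} extends $u$ to $[0,T]$. Finally $\mu_n(0)\le(C')^{n+1}n!^s$, which gives the stated estimate.
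\end{proof}

\begin{proof}[Proof of Lemma \ref{stabA}]
The argument is a differentiated form of the It\^o estimate of \cite{CDLL,CCP}. In case (A), the matrix component of $b^0$ is the identity, and $\D_0$ can be replaced by $D_0$ in the source terms of \eqref{eq0} and \eqref{eqK}.

Let ${\bf X}$ be the diffusion with generator $-P-\partial_t$. On a subinterval $[t_1-\eta,t_1]$ with $\eta\le1$, set
\[
\langle f\rangle=\sup_{t,\x}\Big(\E_{t,\x}\int_t^{t_1}|f(t',{\bf X}_{t'})|^2dt'\Big)^{1/2}\le\|f\| .
\]
By It\^o's formula, the random variable $\varphi(t_1,{\bf X}_{t_1})+\int_t^{t_1}P\varphi\,dt'$ has mean $\varphi(t,\x)$ and variance $2\E\int_t^{t_1}|D\varphi|^2dt'$. Therefore
\begin{equation}\label{ito}
\|\varphi\|+\langle D\varphi\rangle\le2\|\varphi(t_1)\|+2\sqrt\eta\,\langle P\varphi\rangle .
\end{equation}
Let $W=\max_i\sum_{|K|\le n}\big(\|\partial_Kw^i\|+\langle D\partial_Kw^i\rangle\big)$ on this subinterval.

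(i) The coefficients in \eqref{eq0} and \eqref{eqK} involve at most $n+1$ derivatives of $u$ and $v$. The only terms with $n+1$ derivatives of $w$ are the $c^{ij}\cdot D_j\partial_Kw^j$ and, for $n=0$, the term $C|D_iw^i|^2\le C|D_iw^i|$. Since $\sum_j\|c^{ij}\|\le C$, summing \eqref{ito} gives
\[
W\le C\sum_{k\le n}\big([w(t_1)]_k+[r]_k\big)+C\sqrt\eta\,W .
\]
We choose $\eta$ with $C\sqrt\eta\le1/2$ and iterate over at most $1+T/\eta$ subintervals.

(ii) Take $v=0$, so that $w=u$, $c^{ij}=0$ and $[r]_k\le C_k$. Let $n\ge3$, and assume that $[u]_k\le C$ for $k<n$. By \eqref{faa}, $|b^j|_p+|e^j|_p$ is at most $C$ for $p\le n-2$, and at most $C(1+[u]_n)$ for $p=n-1$. Also
\[
\sum_{|K|=n}\big\|\partial_Kb^j+D^2_ph^j\,D_j\partial_Ku^j\big\|\le C(1+[u]_n),
\]
because no product contains two derivatives of $u$ of order $n$ when $n\ge3$. In \eqref{eqK}, a coefficient differentiated $n-1$ or $n$ times multiplies a derivative of $u$ of order at most $2$. Hence $\sum_{|K|\le n}\langle P\partial_Ku^i\rangle\le C(1+W)$, and we conclude as in (i).
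\end{proof}

\section{Consistency and compactness}\label{sec.cc}

\begin{proof}[Proof of Lemma \ref{consist}]
Write $v=v^N$. Consider $\partial_tv^i$ and $\D_0v^i$; for $i\ge1$, $D_iv^i$ and $\Delta_{x_i}v^i$; and for $j\ne0,i$, $ND_jv^i$ and $N\Delta_{x_j}v^i$. By the chain rule, each of these is a polynomial in $1/N$ whose coefficients are admissible functions evaluated at $(t,x_0,x_i,x_j,m^N_\x)$.

We next expand $h^j$ and $D_\zeta h^j$ at $\zeta=\D_jv^j$, as well as $g^j$. We use Taylor's formula with integral remainder, in $\zeta$ around the leading term of $\D_jv^j$, and in the measure along
\[
m^{N,j}_\x=m^N_\x+\frac1{N-1}\,(m^N_\x-\delta_{x_j}).
\]
The coefficients are obtained from derivatives of the data and of the $\U_l$ by composition, products, identification of variables and integration against $m$. They are therefore admissible.

The remainder of order $q$ is $N^{-q}$ times a combination, of bounded total weight, of similar expressions. In these, the flat derivatives are evaluated at points $x_{j'}$ and at convex combinations of $m^N_\x$ and $m^{N,j}_\x$. By \eqref{proj}, \eqref{faa} and Lemma \ref{calc}, it is $O(N^{-q})$ uniformly in $j$.

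Finally, the sums over $j$ in $F^i(v)$ are averages. For $i\ge1$,
\[
\frac1N\sum_{j\ne0,i}\Phi(x_i,x_j,m^N_\x)=\int\Phi(x_i,y,m^N_\x)\,m^N_\x(dy)-\frac1N\Phi(x_i,x_i,m^N_\x),
\]
and for $i=0$ the last term is absent. This proves that both sequences are expandable. Collecting the terms of order $0$ gives \eqref{Master}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compact}]
Fix $i\in\{0,1\}$, $\gamma$ and $K$. Let $\Sigma$ be the set of minor players other than $i$ involved in $K$, and let $\sigma$ be its cardinality. By \eqref{sym}, $N^\sigma\partial_t^\gamma\partial_Kz^{N,i}$ is bounded and Lipschitz in $(t,x_0,x_i,x_\Sigma)$, uniformly in $N$. It is symmetric in the remaining variables, and $C/N$-Lipschitz in each of them.

The distance $\dk$ between two empirical measures with the same number of points is realized by a permutation. Our function is therefore a uniformly bounded and uniformly Lipschitz function of $(t,x_0,x_i,x_\Sigma)$ and of the empirical measure of the remaining variables. We extend it to all $m\in\Pk$ with the same bounds. By the Arzel\`a--Ascoli theorem and a diagonal argument, these countably many functions converge along a subsequence, uniformly on compact sets, to bounded Lipschitz functions $Z_{i,\gamma,K}$.

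Passing to the limit in the fundamental theorem of calculus identifies the derivatives of $Z_{i,\gamma,K}$. Its time derivative is $Z_{i,\gamma+1,K}$. Its derivative in a coordinate $k$ of $(x_0,x_i,x_\Sigma)$ is $Z_{i,\gamma,(K,k)}$. The components of its L-derivative are the $Z_{i,\gamma,(K,k)}$, where $k$ runs over the coordinates of one new minor player. To check the last point, take bounded $Y_0,Y_1$, approximate their joint law by empirical measures with bounded support, and move all the remaining variables along the corresponding segments. This gives the defining identity for bounded $Y_0,Y_1$, and it extends to integrable ones by density.

Hence $\V=(Z_{0,0,\emptyset},Z_{1,0,\emptyset})$ is smooth. Sequences of $n$ differentiations correspond one to one to classes of tuples $K$ modulo relabelling, and the class of $K$ has $(1+o(1))N^\sigma$ elements. So both components $V$ of $\V$ satisfy $\gn{\partial_t^\gamma V}_n\le\sup_N[\partial_t^\gamma z^N]_n$, and $\V$ is admissible.

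By the chain rule, $N^\sigma\partial_t^\gamma\partial_K(\pi^N\V)^i$ differs from $Z_{i,\gamma,K}(t,x_0,x_i,x_\Sigma,m^N_\x)$ by at most $C/N$. The measures supported in a fixed ball form a compact set, on which removing a bounded number of points from $m^N_\x$ changes it by at most $C/N$ in $\dk$. Therefore $N^\sigma\partial_t^\gamma\partial_K(z^N-\pi^N\V)^i\to0$ along the subsequence, uniformly for $\max_j|x_j|\le\rho$. Summing over the finitely many classes of tuples of length $n$ proves the lemma.
\end{proof}

\end{document}
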